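# A short derivation of the optimal semiclassical and quantum matching machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine receives $N$ copies of an unknown equatorial qubit state and one copy of each of two unknown equatorial templates, and must name the template closer to the input. Sasaki and Carlini found the Bayes optimal machine which measures the templates first and the Bayes optimal machine which measures everything jointly, and compared their scores numerically. We derive both solutions from one identity for the singlet state and the Schwarz inequality, without solving an eigenvalue problem or checking Bayes optimality conditions. The two scores turn out to be built from the mean and the root mean square of the same observable. It follows that the fully quantum machine is strictly better for every $N\ge2$, and that the two machines tie for $N=1$.

## I. Introduction

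Quantum detection theory tells us how best to decide among states whose descriptions are known [1]. In template matching one asks instead which of several template states is closest to an unknown input. Sasaki, Carlini and Jozsa formulated this problem for known templates [2]. When the templates too are supplied only as quantum samples, there are two natural ways to proceed:

1. a *semiclassical* strategy measures the templates and uses the outcome to choose a measurement on the input;
2. a *fully quantum* strategy applies one probability operator measure (POM) to the input and the templates together.

Sasaki and Carlini solved both problems for two equatorial qubit templates with one sample each [3]. For the first, they diagonalize a learning score operator, construct a square root measurement, and verify the Bayes optimality conditions. For the second, they expand two other score operators in the occupation number basis and diagonalize their difference block by block. The superiority of the second strategy is then read from a plot. Later work has treated the related problem in which the input is promised to equal one of the templates [4–6]. In that problem, with a single input qubit and pure templates uniform on the Bloch sphere, measuring the templates first costs nothing [6]. For the matching problem itself we know of no derivation other than that of Ref. [3].

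Our aim is to obtain both solutions, and an analytic comparison, from one short calculation. The optimal scores and measurements, including the appearance of the singlet in them, are due to Ref. [3]. The tools also have precedents. Exchange symmetry of the templates is used in Ref. [5], and the difference of the template spins appears in Ref. [6]. Our use of the Schwarz inequality on the learning POM follows the treatment of phase estimation by Bagan, Monras and Muñoz-Tapia [7].

The model is that of Ref. [3]. Write $|\phi\rangle=(|{\uparrow}\rangle+e^{i\phi}|{\downarrow}\rangle)/\sqrt2$. The machine is given
$$
|\Psi\rangle=|f\rangle^{\otimes N}\otimes|g_1\rangle\otimes|g_2\rangle ,\qquad N\ge1,
$$
where the phases $f,g_1,g_2$ are independent and uniform. Averages over them are denoted by $\mathbb E$. The answer $j\in\{1,2\}$ earns the score $|\langle f|g_j\rangle|^2$, and the average score $\bar S$ is to be maximized. The input lies in the symmetric subspace of $N$ qubits, to which we restrict throughout. In the occupation number basis it reads
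$$
|F_f\rangle\equiv|f\rangle^{\otimes N}=\sum_{k=0}^N\sqrt{p_k}\,e^{ikf}|k\rangle,\qquad p_k=2^{-N}\binom Nk, \tag{1}
$$
and we set $p_{-1}=p_{N+1}=0$. Define
$$
\hat C\equiv\mathbb E\big[\cos f\,|F_f\rangle\langle F_f|\big]
=\frac12\sum_{k=0}^{N-1}\sqrt{p_kp_{k+1}}\,\big(|k+1\rangle\langle k|+|k\rangle\langle k+1|\big). \tag{2}
$$
We shall prove that the best semiclassical and fully quantum scores are
$$
\bar S^{\rm SC}_{\max}=\frac12+\frac{\sqrt2}{8}\sum_{k=0}^N\langle k|\sqrt{\hat C^2}\,|k\rangle,
\qquad
\bar S^{\rm QM}_{\max}=\frac12+\frac{\sqrt2}{8}\sum_{k=0}^N\sqrt{\langle k|\hat C^2|k\rangle}. \tag{3}
$$
We shall also show that the measurements of Ref. [3] attain these values, and that $\bar S^{\rm QM}_{\max}>\bar S^{\rm SC}_{\max}$ exactly when $N\ge2$.

## II. Semiclassical Matching Machine

We begin with a formula valid for every strategy. A POM $\{\hat\Pi_1,\hat\Pi_2\}$ is specified by $\hat A=\hat\Pi_1-\hat\Pi_2$, which can be any Hermitian operator with $\|\hat A\|\le1$. Since $|\langle f|g\rangle|^2=[1+\cos(f-g)]/2$,
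$$
\bar S=\frac12+\frac14\,\mathbb E\Big[\big(\cos(f-g_1)-\cos(f-g_2)\big)\langle\Psi|\hat A|\Psi\rangle\Big]. \tag{4}
$$
Let $\hat\sigma(\phi)=\hat\sigma_x\cos\phi+\hat\sigma_y\sin\phi$, so that $|g\rangle\langle g|=[\hat I+\hat\sigma(g)]/2$. The averages over $g$ of $|g\rangle\langle g|$ and of $\cos(f-g)|g\rangle\langle g|$ are $\hat I/2$ and $\hat\sigma(f)/4$. Hence
$$
\bar S=\frac12+\frac1{32}\,\mathbb E\,{\rm Tr}\big[\hat A\,(|F_f\rangle\langle F_f|\otimes\hat D_f)\big],
\qquad \hat D_f\equiv\hat\sigma(f)\otimes\hat I-\hat I\otimes\hat\sigma(f). \tag{5}
$$

The operator $\hat D_f$ changes sign when the templates are exchanged, so it only connects their symmetric subspace with their antisymmetric one. The latter is spanned by the singlet $|s\rangle=(|{\uparrow\downarrow}\rangle-|{\downarrow\uparrow}\rangle)/\sqrt2$. Therefore
$$
\hat D_f=2\big(|t_f\rangle\langle s|+|s\rangle\langle t_f|\big),\qquad
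|t_f\rangle\equiv\tfrac12\hat D_f|s\rangle=\frac{e^{if}|{\downarrow\downarrow}\rangle-e^{-if}|{\uparrow\uparrow}\rangle}{\sqrt2}. \tag{6}
$$
Substitution in Eq. (5) gives the identity on which both solutions rest:
$$
\bar S=\frac12+\frac18\,{\rm Re}\;\mathbb E\,\langle F_f,s|\hat A|F_f,t_f\rangle . \tag{7}
$$

A semiclassical strategy applies a learning POM $\{\hat\mu_n\}$ to the templates, followed by a classifier $\hat A_n$ on the input. Thus $\hat A=\sum_n\hat A_n\otimes\hat\mu_n$, where each $\hat A_n$ is Hermitian with norm at most one. (For continuous outcomes, read $\hat\mu_n$ as the density of the POM with respect to its trace measure, and the sums as integrals.) Eq. (7) becomes
$$
\bar S^{\rm SC}=\frac12+\frac18\sum_n{\rm Re}\,\langle s|\hat\mu_n|w_n\rangle,
\qquad |w_n\rangle\equiv\mathbb E\big[\langle F_f|\hat A_n|F_f\rangle\,|t_f\rangle\big]. \tag{8}
$$

The classifier and the learning POM can now be bounded separately. By Eq. (6), $|t_f\rangle=\cos f\,|t_0\rangle+\sin f\,|t_{\pi/2}\rangle$ and $\langle t_\phi|t_f\rangle=\cos(f-\phi)$. As $|w_n\rangle$ is a real combination of these vectors, it equals $r_n|t_{\phi_n}\rangle$ for some $r_n\ge0$ and some angle $\phi_n$. Put
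$$
\hat C_\phi\equiv\mathbb E\big[\cos(f-\phi)\,|F_f\rangle\langle F_f|\big],
$$
which is $\hat C$ conjugated by the unitary $|k\rangle\mapsto e^{ik\phi}|k\rangle$. With $|\hat C|=\sqrt{\hat C^2}$, every classifier obeys
$$
\|w_n\|=\langle t_{\phi_n}|w_n\rangle={\rm Tr}(\hat A_n\hat C_{\phi_n})\le{\rm Tr}|\hat C| . \tag{9}
$$
For the learning POM, the Schwarz inequality gives
$$
\sum_n|\langle s|\hat\mu_n|t_{\phi_n}\rangle|
\le\Big(\sum_n\langle s|\hat\mu_n|s\rangle\Big)^{1/2}\Big(\sum_n\langle t_{\phi_n}|\hat\mu_n|t_{\phi_n}\rangle\Big)^{1/2}\le\sqrt2 . \tag{10}
$$
The last step uses $\sum_n\hat\mu_n=\hat I$ and $|t_\phi\rangle\langle t_\phi|\le|{\uparrow\uparrow}\rangle\langle{\uparrow\uparrow}|+|{\downarrow\downarrow}\rangle\langle{\downarrow\downarrow}|$. Eqs. (8)–(10) show that $\bar S^{\rm SC}\le\frac12+\frac{\sqrt2}8{\rm Tr}|\hat C|$.

To attain this bound, assign an angle $\phi_n$ to each outcome and take $\hat A_n={\rm sgn}\,\hat C_{\phi_n}$, with ${\rm sgn}\,0=1$. The component of $|w_n\rangle$ along $|t_{\phi_n}\rangle$ is then ${\rm Tr}|\hat C|$. By Eq. (9) its length is no greater, so $|w_n\rangle=({\rm Tr}|\hat C|)\,|t_{\phi_n}\rangle$. It is therefore enough to arrange that
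$$
\sum_n{\rm Re}\,\langle s|\hat\mu_n|t_{\phi_n}\rangle=\sqrt2 . \tag{11}
$$
Measure $\hat\sigma_x$ on the first template and $\hat\sigma_y$ on the second. For the outcome $n=(a,b)$, with $a,b=\pm1$, choose $(\cos\phi_n,\sin\phi_n)=(a,-b)/\sqrt2$. By Eq. (6), each of the four terms in Eq. (11) equals
$$
\tfrac14{\rm Tr}(\hat\mu_n\hat D_{\phi_n})=\tfrac14(a\cos\phi_n-b\sin\phi_n)=\tfrac{\sqrt2}4 .
$$
We conclude that
$$
\bar S^{\rm SC}_{\max}=\frac12+\frac{\sqrt2}8\,{\rm Tr}|\hat C|, \tag{12}
$$
which is the first formula in Eq. (3).

In Ref. [3] this value is written as $\frac12+R_N/\sqrt2$. There $R_N=\frac12{\rm Tr}(\hat C\hat\Lambda_1)$, with $\hat\Lambda_1$ the projector onto the nonnegative eigenspaces of $\hat C$. Since ${\rm Tr}\,\hat C=0$, we have $R_N=\frac14{\rm Tr}|\hat C|$, and the two expressions agree. That paper also requires each classifier to be optimal for some estimated pair of templates. Our upper bound needs no such restriction, and our classifiers satisfy it: for known templates $|\phi\rangle$ and $|\phi+\pi\rangle$ a classifier $\hat A_n$ scores $\frac12+\frac12{\rm Tr}(\hat A_n\hat C_\phi)$, which ${\rm sgn}\,\hat C_\phi$ maximizes.

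The product measurement above is one of three optimal learning strategies in Ref. [3], whose angle $\Theta$ is our $\phi-\pi/2$. The other two also follow from Eq. (11). With $|T\rangle=(|{\uparrow\downarrow}\rangle+|{\downarrow\uparrow}\rangle)/\sqrt2$, set
$$
\hat\mu(\phi)=|m_\phi\rangle\langle m_\phi|+|T\rangle\langle T|,\qquad
|m_\phi\rangle=|s\rangle+e^{i\phi}|{\downarrow\downarrow}\rangle-e^{-i\phi}|{\uparrow\uparrow}\rangle . \tag{13}
$$
The cross terms carry the phases $e^{\pm i\phi}$ and $e^{\pm2i\phi}$, so $\hat\mu(\phi)$ averages to $\hat I$ over the circle and also over any three equally spaced angles. Since $\langle s|\hat\mu(\phi)|t_\phi\rangle=\sqrt2$, both the covariant POM $\hat\mu(\phi)\,d\phi/2\pi$ and the three-outcome POM $\{\hat\mu(\phi_n)/3\}$ are optimal. Two outcomes cannot suffice. Indeed, $\hat D_\phi$ has eigenvalues $2,0,0,-2$, so each term of the sum in Eq. (8) is at most $\frac12{\rm Tr}|\hat C|$.

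## III. Universal Quantum Matching Machine

We now allow any $\hat A$. Expanding the bra $\langle F_f|$ in Eq. (7) by Eq. (1) gives
$$
\bar S^{\rm QM}=\frac12+\frac18\sum_{k=0}^N{\rm Re}\,\langle k,s|\hat A|b_k\rangle, \tag{14}
$$
where
$$
|b_k\rangle\equiv\sqrt{p_k}\;\mathbb E\big[e^{-ikf}|F_f,t_f\rangle\big]
=\sqrt{\frac{p_k}2}\,\Big(\sqrt{p_{k-1}}\,|k-1,{\downarrow\downarrow}\rangle-\sqrt{p_{k+1}}\,|k+1,{\uparrow\uparrow}\rangle\Big). \tag{15}
$$
Because $\|\hat A\|\le1$, the $k$th term of the sum is at most $\|b_k\|$.

All these bounds can be met at once. With $|e_k\rangle=|b_k\rangle/\|b_k\|$, the $2N+2$ vectors $|k,s\rangle$ and $|e_k\rangle$ are orthonormal by inspection, so we may let $\hat A$ exchange $|k,s\rangle$ with $|e_k\rangle$ for every $k$. The POM
$$
\hat\Pi_1=\sum_{k=0}^N|k_+\rangle\langle k_+|,\qquad\hat\Pi_2=\hat I-\hat\Pi_1,\qquad
|k_\pm\rangle=\frac{|k,s\rangle\pm|e_k\rangle}{\sqrt2} \tag{16}
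$$
does this, since it has $\hat A|k_\pm\rangle=\pm|k_\pm\rangle$. It is the universal quantum matching machine of Ref. [3], with the orthogonal complement of the $|k_\pm\rangle$ assigned to the second outcome.

By Eqs. (2) and (15),
$$
\|b_k\|^2=\tfrac12\,p_k(p_{k-1}+p_{k+1})=2\langle k|\hat C^2|k\rangle . \tag{17}
$$
This proves the second formula in Eq. (3). Inserting the values of $p_k$ gives the form found in Ref. [3]:
$$
\bar S^{\rm QM}_{\max}=\frac12+\frac{\sqrt2}{2^{N+4}}\left(2\sqrt N+\sum_{k=1}^{N-1}\sqrt{\binom Nk}\sqrt{\binom N{k-1}+\binom N{k+1}}\right). \tag{18}
$$

### A. Comparison of the two machines

The $k$th terms of the two sums in Eq. (3) are the mean and the root mean square of $|\hat C|$ in the state $|k\rangle$. The mean is at most the root mean square, with equality exactly when $|k\rangle$ is an eigenvector of $|\hat C|$, or equivalently of $\hat C^2$. The two scores are thus equal if and only if $\hat C^2$ is diagonal in the occupation number basis.

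For $N=1$ we have $\hat C^2=\hat I/16$. For $N\ge2$ we have $\langle2|\hat C^2|0\rangle=\frac14p_1\sqrt{p_0p_2}>0$. Hence
$$
\bar S^{\rm QM}_{\max}=\bar S^{\rm SC}_{\max}=\frac12+\frac{\sqrt2}{16}\quad(N=1),
\qquad
\bar S^{\rm QM}_{\max}>\bar S^{\rm SC}_{\max}\quad(N\ge2). \tag{19}
$$
This completes the proof. It also shows that the advantage reported in Ref. [3] must be understood as a statement about $N\ge2$.

## IV. Concluding remarks

Both matching problems reduce to maximizing the averaged matrix element in Eq. (7). The bounds (9) and (10) replace the diagonalization of the learning score operator, the square root construction and the optimality test. The Fourier coefficient (15) replaces the block diagonalization of the joint score operators. The comparison for all $N$ needs one off-diagonal element of $\hat C^2$ and no evaluation of $R_N$.

For $N\ge2$ the optimum is also out of reach of any POM that is separable between the input and the templates. This includes protocols with classical communication in both directions. To see it we use the partial transposition test [8], which was applied to learning machines in Ref. [6]. By Eq. (14), every optimal $\hat A$ satisfies $\hat A|k,s\rangle=|e_k\rangle$. Let $\hat A'$ be its transpose on the input, in the basis $\{|k\rangle\}$. Then
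$$
\langle0,{\uparrow\uparrow}|\hat A'|1,s\rangle=\langle1,{\uparrow\uparrow}|e_0\rangle=-1,
\qquad
\langle2,{\downarrow\downarrow}|\hat A'|1,s\rangle=\langle1,{\downarrow\downarrow}|e_2\rangle>0,
$$
so $\|\hat A'\|>1$. A separable POM remains a POM under this transposition and would give $\|\hat A'\|\le1$.

Like the explicit solutions of Ref. [3], ours concern one sample of each template. With $K$ samples the analogue of $\hat D_f$ still changes sign under exchange of the templates, but the antisymmetric subspace has dimension $K(K+1)/2$. Eq. (6) then no longer applies, and we make no claim about that case.
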